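\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SetPair}{\mathbb{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\begin{document}
\title{Noise Bridges for R\'enyi Pufferfish Privacy:\\ A Converse and Sharp Noise Laws up to Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein mechanisms give sufficient conditions for R\'enyi pufferfish privacy, and for vector data they can overstate the noise power by a factor proportional to the dimension. This paper replaces the transport plan by a \emph{bridge}, a coupling that passes through a boundedly reweighted copy of the noise. At a larger noise scale, a bridge yields exact R\'enyi pufferfish privacy for Laplace and Gaussian noise, and pure pufferfish privacy for a Gaussian-smoothed exponential mechanism. We then prove a converse. If Laplace or Gaussian noise attains $(\epsilon_0,\delta_0)$-pufferfish privacy in both directions, then for any $\delta\in(\delta_0,1)$ a bridge exists at the same scale once probability $\delta$ is trimmed from each pair of data distributions. These results determine how fast noise buys privacy, in the worst case over all priors and dimensions. Start from a scale at which the adversary's advantage is at most $\delta_0$, trim, and multiply the scale by $t$. Up to constants depending on $\delta_0$ and $\delta$, the worst-case R\'enyi divergence of order $\alpha\ge2$ is $\alpha/t^2$ for Gaussian noise and $\alpha/t^2+\alpha^2/(t^3\log^2t)$ for Laplace noise, whenever these expressions are below a small constant. A fixed small budget at order $\alpha$ therefore costs a factor $\sqrt\alpha$ in the Gaussian scale, but $(\alpha/\log\alpha)^{2/3}$ in the Laplace scale.
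\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} differential privacy, one number settles how much noise a query needs \cite{DMNS}. If the sensitivity is $\Delta$, the Gaussian mechanism meets budget $\epsilon$ at R\'enyi order $\alpha$ exactly when its variance is at least $\alpha\Delta^2/(2\epsilon)$ \cite{Mironov}. Pufferfish privacy \cite{KM} compares two distributions of the data rather than two values, and its usual substitute for sensitivity comes from optimal transport. Song \emph{et al.} \cite{Song} calibrated Laplace noise to the $W_\infty$ distance, Ding \cite{Ding22} worked with the Kantorovich plan, and Pierquin \emph{et al.} \cite{RPP} introduced R\'enyi pufferfish privacy (RPP) and general additive noise. The $\alpha$-Wasserstein mechanism of Ding, Yang and Zhang \cite{DYZ} replaces the largest displacement by an exponential moment of the displacements. Related sufficient conditions appear in \cite{Yang1,Yang2}.

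A transport plan pays for the distance that mass travels, whereas noise can hide two distributions whose supports are far apart. These conditions are therefore not necessary, and in dimension $d$ they can lose a factor of order $d$ in noise power (Proposition~\ref{prop:gap}). The work \cite{DYZ} also raises three questions that a sufficient condition cannot settle. What does an order below one guarantee? How does an approximation parameter $\delta$ interact with the order? How do Laplace and Gaussian noise differ as the order grows?

In this paper, we give a coupling condition that has a converse, and use it to address these questions. The data distributions are arbitrary, the noise has independent coordinates unless stated otherwise, and no constant depends on the dimension. Our main contributions are as follows.

\subsubsection{Calibration by a Bridge} A bridge lets each data value reweight the noise by a bounded factor, so that the two reweighted outputs agree. At a sufficiently larger noise scale it gives exact RPP for Laplace noise (Theorem~\ref{thm:lap}) and Gaussian noise (Theorem~\ref{thm:gauss}). A Gaussian bridge also gives pure pufferfish privacy for a smoothed exponential mechanism (Theorem~\ref{thm:exp}). The last two results recover the $W_\infty$ mechanisms, with their constants, as a limiting case.

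\subsubsection{A Converse} If the noise attains $(\epsilon_0,\delta_0)$-pufferfish privacy in both directions, a bridge exists after trimming any probability $\delta>\delta_0$ from the two data distributions (Theorem~\ref{thm:converse}). The trimming depends on the secret pair and the prior, but one trimming serves all orders and noise scales. It is not needed for transitive priors, such as shuffled tables. In particular, a small budget at an order below one implies trimmed RPP at every order and budget, after a dimension-free rescaling of the noise.

\subsubsection{Sharp Noise Laws} We find the worst-case size of this rescaling, up to constants, for $\alpha\ge2$ and small $\epsilon$ (Theorem~\ref{thm:law}). For Gaussian noise it is $\sqrt{\alpha/\epsilon}$, so trimmed priors obey the same law as point masses. Laplace noise does not follow this law. It needs the factor
\begin{equation}\label{eq:tlap}
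\sqrt{\frac{\alpha}{\epsilon}}+\Big(\frac{\alpha^2}{\epsilon\log^2(\alpha/\epsilon)}\Big)^{1/3}.
\end{equation}
The upper bound rests on a reverse hypercontractive inequality for Laplace noise and functions with Lipschitz logarithm (Lemma~\ref{lem:rhc}), which we believe to be new.

Several ingredients are known. The convexity step is the one in \cite{DYZ} and \cite[Theorem~3.7]{AC}. Gaussian hypercontractivity and its reverse are due to Nelson \cite{Nelson} and Borell \cite{Borell}; see \cite{MOS} for the general theory and \cite{VW} for their use in raising a R\'enyi order under a log-Sobolev assumption. Trimmings are studied in \cite{Trim}, and transport plans with bounded density in \cite{KoMc}. Conditioning a prior is a standard step of the second moment method \cite{PWB}. Comparisons of total variation and $\chi^2$-divergence for Gaussian mixtures are known with constants that depend on the dimension and the support \cite{JG}.

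\subsection{Organization}
Section~\ref{sec:prelim} fixes the privacy definitions and the noise models. Section~\ref{sec:bridge} defines bridges and derives the sufficient conditions. Section~\ref{sec:converse} proves the converse and the sharp laws. Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\subsection{Notation}
Data take values in $\Real^d$, and logarithms are natural. For densities $p$ and $q$, let $\TV(p,q)=\frac12\int|p-q|$ and
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},
\]
with the usual limits at $\alpha=1$ and $\alpha=\infty$. For a positive function $f$ of a random variable and $k\ne0$, we write $\|f\|_k=(\E f^k)^{1/k}$. Convolution is denoted by $*$, and $\Phi$ is the standard normal distribution function.

\section{Preliminary}\label{sec:prelim}

\subsection{System Setting and R\'enyi Pufferfish Privacy}
The data $X$ are correlated with a secret. The curator specifies a set $\SetPair$ of secret pairs, which we assume contains $(s_j,s_i)$ whenever it contains $(s_i,s_j)$. Each $(s_i,s_j)\in\SetPair$ and each prior belief $\rho$ give a \emph{protected pair} $(P,Q)=(P_{X|s_i,\rho},P_{X|s_j,\rho})$.

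Let $p$ and $q$ be the densities of the released variable $Y$ under $P$ and $Q$. A mechanism attains \emph{$(\epsilon,\delta)$-pufferfish privacy} if $\int(p-e^\epsilon q)_+\le\delta$ for all protected pairs. The case $\epsilon=0$ bounds the adversary's advantage $\TV(p,q)$ by $\delta$. It attains \emph{$(\alpha,\epsilon)$-RPP} if $D_\alpha(p\|q)\le\epsilon$ for all protected pairs. The case $\alpha=\infty$ is pure $\epsilon$-pufferfish privacy.

A probability measure $P'$ is a \emph{$\delta$-trimming} of $P$ if $(1-\delta)P'\le P$. Equivalently, $P'$ is the law of $X$ given an event of probability $1-\delta$ that is decided by $X$ and an independent coin. A mechanism attains \emph{$\delta$-trimmed $(\alpha,\epsilon)$-RPP} if each protected pair has $\delta$-trimmings whose outputs have divergence $D_\alpha\le\epsilon$ in both directions.

This is the approximate RPP of \cite[Definition~4.1]{RPP}, with events that do not involve the noise. The restriction matters. If the events may involve the noise, $(\epsilon,\delta)$-privacy already gives a bounded likelihood ratio on such events \cite{KOV,BS}, but the conditioned mechanism no longer adds independent noise. A trimmed guarantee is an exact guarantee for the unchanged mechanism, under data distributions within total variation $\delta$ of the given ones.

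\subsection{Additive Noise Mechanism}
We release $Y=X+N_b$, where $N_b$ has density $n_b$. Its coordinates are independent, and are either all Laplace with density $\frac1{2b}e^{-|z|/b}$ or all centered Gaussian with variance $b^2$.

In both families, increasing the scale is a post-processing. For $t>1$, the variable $N_{tb_0}$ has the law of $N_{b_0}+\xi$ with $\xi$ independent. In the Gaussian case, $\xi$ is Gaussian. In the Laplace case, each coordinate of $\xi$ is zero with probability $t^{-2}$ and is Laplace with scale $tb_0$ otherwise, as one checks from characteristic functions. Define
\[
Tf(y)=\E\big[f(N_{b_0})\mid N_{b_0}+\xi=y\big].
\]
Adding $\xi$ to a variable with density $fn_{b_0}$ gives density $(Tf)n_{tb_0}$. Moments of $f$ are always taken under $n_{b_0}$, and moments of $Tf$ under $n_{tb_0}$.

For Gaussian noise, $T$ is the Ornstein--Uhlenbeck operator with correlation $1/t$. For bounded $f>0$ and nonzero exponents $k$ and $k'=1+(k-1)/t^2$, the theorems of Nelson \cite{Nelson} and Borell \cite{Borell} state that
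\begin{equation}\label{eq:hyper}
\begin{aligned}
\|Tf\|_k&\le\|f\|_{k'} &&\text{if }k>1,\\
\|Tf\|_k&\ge\|f\|_{k'} &&\text{if }k<1.
\end{aligned}
\end{equation}

\subsubsection{Wasserstein Condition} In $\Real^d$, the Gaussian condition of \cite[Theorem~2]{DYZ} asks for a coupling $\pi$ of each protected pair such that
\begin{equation}\label{eq:alphaW}
\int e^{\alpha(\alpha-1)\|x-x'\|_2^2/(2b^2)}\dif\pi(x,x')\le e^{(\alpha-1)\epsilon}.
\end{equation}

\section{Bridge Mechanism}\label{sec:bridge}

\begin{definition}[Bridge]
Fix a noise family, $b_0>0$, $M\ge1$ and $\epsilon_0\ge0$. A \emph{weight} is a function $f\colon\Real^d\to(0,M]$ with $\E f(N_{b_0})=1$. For Laplace noise, we also require $\log f$ to be $(2/b_0)$-Lipschitz in the $\ell_1$-norm.

A \emph{$(b_0,M,\epsilon_0)$-bridge} between $P$ and $Q$ consists of two measurable families of weights $f_x$ and $f'_{x'}$ such that the densities
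\begin{align*}
\hat p(z)&=\int (f_xn_{b_0})(z-x)\dif P(x),\\
\hat q(z)&=\int (f'_{x'}n_{b_0})(z-x')\dif Q(x')
\end{align*}
satisfy $e^{-\epsilon_0}\le\hat p/\hat q\le e^{\epsilon_0}$.
\end{definition}

When $\epsilon_0=0$, a bridge couples $P$ and $Q$ through a common intermediate point, which is a plausible noisy version of either end. It is used only in the analysis, and the mechanism still adds ordinary noise. The next lemma reduces privacy to moment bounds for a single weight.

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ have a $(b_0,M,\epsilon_0)$-bridge. Let $t>1$, and let $\alpha,\lambda,\mu\in(1,\infty)$ satisfy $(1-\frac1\lambda)(1-\frac1\mu)=1-\frac1\alpha$. If every weight $f$ satisfies
\[
\E(Tf)^{1-\lambda}\le e^{(\lambda-1)u},\qquad \E(Tf)^{\mu}\le e^{(\mu-1)v},
\]
then
\[
D_\alpha(P*n_{tb_0}\|Q*n_{tb_0})\le\frac{\mu}{\mu-1}(u+\epsilon_0)+v .
\]
The same bound holds with $P$ and $Q$ exchanged.
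\end{lemma}
\begin{IEEEproof}
Put $n=n_{tb_0}$, $p=P*n$ and $q=Q*n$. Let $\tilde p$ and $\tilde q$ be the densities obtained from $\hat p$ and $\hat q$ by adding $\xi$. Then $\tilde p(y)=\int(n\,Tf_x)(y-x)\dif P(x)$. The map $(a,a')\mapsto a^\lambda a'^{\,1-\lambda}$ is jointly convex, so
\[
\int p^\lambda\tilde p^{\,1-\lambda}\le\int\E(Tf_x)^{1-\lambda}\dif P(x)\le e^{(\lambda-1)u}.
\]
Since $\tilde p\le e^{\epsilon_0}\tilde q$, we get $D_\lambda(p\|\tilde q)\le u+\epsilon_0$. The same convexity gives $D_\mu(\tilde q\|q)\le v$. Finally,
\[
p^\alpha q^{1-\alpha}=\big(p^\lambda\tilde q^{\,1-\lambda}\big)^{\frac\alpha\lambda}\big(\tilde q^{\,\mu}q^{1-\mu}\big)^{\frac{\alpha-1}{\mu-1}},
\]
and the two outer exponents sum to one. As in \cite[Proposition~11]{Mironov}, H\"older's inequality gives $D_\alpha(p\|q)\le\frac\mu{\mu-1}D_\lambda(p\|\tilde q)+D_\mu(\tilde q\|q)$. The last claim holds because the definition of a bridge is symmetric.
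\end{IEEEproof}

\subsection{Laplace Noise}
For $t\ge2$ and $\theta>0$, define
\[
\Psi_t(\theta)=\frac{\theta}{t^2}+\frac{\theta^2}{t^3\log^2t}.
\]
Note that $\Psi_t(k\theta)\le k^2\Psi_t(\theta)$ for $k\ge1$.

\begin{theorem}\label{thm:lap}
For each $M\ge1$ there are constants $c_M,C_M>0$ with the following property. Suppose that every protected pair has a Laplace $(b_0,M,\epsilon_0)$-bridge. If $\alpha,t\ge2$ and $\Psi_t(\alpha)\le c_M$, then Laplace noise of scale $tb_0$ attains $(\alpha,\epsilon)$-RPP with
\[
\epsilon=\frac{2\alpha}{2\alpha-1}\epsilon_0+C_M\Psi_t(\alpha).
\]
\end{theorem}

For Laplace noise, $\xi$ has an atom at zero, so $Tf(y)$ retains a part of $f(y)$ itself. A narrow dip in $f$ is therefore not smoothed away. The Lipschitz condition limits how narrow a dip can be, and the next lemma quantifies the effect. Its proof is in Appendix~\ref{app:rhc}.

\begin{lemma}\label{lem:rhc}
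Consider Laplace noise with $b_0=1$ and $t\ge2$. Let $c_0=10^{-4}$, $0<\Lambda\le2$ and
\[
1\le\lambda\le c_0\min\big\{t^2,\ \Lambda^{-1/2}t^{3/2}\log t\big\}.
\]
If $f\colon\Real^d\to(0,\infty)$ is bounded and $\log f$ is $\Lambda$-Lipschitz in the $\ell_1$-norm, then $\|Tf\|_{-\lambda}\ge\|f\|_{1/2}$.
\end{lemma}

We also use the convex function $R_\lambda(z)=(1+z)^{-\lambda}-1+\lambda z$. For $\lambda\ge1$ and $z\ge-\frac12$, Taylor's theorem gives
\begin{equation}\label{eq:R}
0\le R_\lambda(z)\le\lambda^2z^2e^{6\lambda\max\{-z,0\}}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lap}]
Rescale so that $b_0=1$, and write $\Psi=\Psi_t$. Fix a weight $f$ and put $F=Tf$, so that $\E F=1$. We show that, for $\theta\ge1$ and $\Psi(\theta)$ small enough in terms of $M$,
\begin{equation}\label{eq:moments}
\E F^{\pm\theta}\le e^{C\theta\Psi(\theta)},
\end{equation}
where $C$ depends only on $M$. Lemma~\ref{lem:chain} with $\lambda=2\alpha-1$ and $\mu=2\alpha$ then proves the theorem.

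\emph{Step 1: exponential moments.} Let $C_1=8M^2/c_0^2$. We claim that if $\theta\ge1$ and $C_1\Psi(\theta)\le1$, then
\begin{equation}\label{eq:mgf}
\E e^{\pm\theta(F-1)}\le e^{C_1\theta\Psi(\theta)}.
\end{equation}
Put $\eta=4M\Psi(\theta)/c_0^2\le1/(2M)$ and $g=1\mp\eta(f-1)$. Then $g\ge\frac12$. Since $f$ is $2M$-Lipschitz, $\log g$ is $\Lambda$-Lipschitz with $\Lambda=4M\eta\le2$. We have
\[
\eta\ge\frac{\theta}{c_0t^2}\quad\text{and}\quad\eta\ge\frac{4M\theta^2}{c_0^2t^3\log^2t},
\]
so Lemma~\ref{lem:rhc} applies to $g$ with $\lambda=\theta/\eta$. From $\sqrt{1+z}\ge1+z/2-z^2/2$ and $\E(f-1)^2\le M$, we get $\|g\|_{1/2}\ge(1-M\eta^2/2)^2\ge e^{-2M\eta^2}$. Also $Tg\le e^{\mp\eta(F-1)}$. Hence
\[
\E e^{\pm\theta(F-1)}\le\E(Tg)^{-\lambda}\le e^{2M\theta\eta},
\]
which is \eqref{eq:mgf}. As $F\le e^{F-1}$, this proves \eqref{eq:moments} for the positive exponent.

\emph{Step 2: negative moments.} For $z\ge0$,
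\[
\cosh 8z-1=\tfrac12e^{6z}(e^z-e^{-7z})^2\ge z^2e^{6z}.
\]
By \eqref{eq:R}, on the event $F\ge\frac12$ we therefore have $F^{-\theta}\le\cosh(8\theta(F-1))-\theta(F-1)$. The right side is also positive when $F<\frac12$. So, if $C_1\Psi(8\theta)\le1$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:split}
\E F^{-\theta}\le e^{512C_1\theta\Psi(\theta)}+\E\big[F^{-\theta}\mathbf 1\{F<\tfrac12\}\big].
\end{equation}
Define $\theta_*\ge\theta$ by $C_1\Psi(\theta_*)=\frac14$. Then $\theta_*^2\ge\theta^2/(4C_1\Psi(\theta))$, and \eqref{eq:mgf} at $\theta_*$ gives $\Pr(F<\frac12)\le e^{-\theta_*/4}$.

If $\Psi(\theta)$ is small enough, then $\theta\log M\le\theta_*/16$, and Lemma~\ref{lem:rhc} applies to $f$ with $\Lambda=2$ and $\lambda=2\theta$. Since $\E\sqrt f\ge\E f/\sqrt M$, it gives $\E F^{-2\theta}\le M^{2\theta}$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:split} is at most
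\[
M^\theta e^{-\theta_*/8}\le e^{-\theta_*/16}\le(16/\theta_*)^2\le1024\,C_1\Psi(\theta).
\]
This proves \eqref{eq:moments} with $C=1536\,C_1$.
\end{IEEEproof}

\subsection{Gaussian Noise}

\begin{theorem}\label{thm:gauss}
Suppose that every protected pair has a Gaussian $(b_0,M,\epsilon_0)$-bridge. If $\alpha>1$ and $t^2>2\alpha$, then Gaussian noise of scale $tb_0$ attains $(\alpha,\epsilon)$-RPP with
\[
\epsilon=\frac{2\alpha}{2\alpha-1}\epsilon_0+\frac{4\alpha\log M}{t^2}.
\]
\end{theorem}
\begin{IEEEproof}
A weight satisfies $\E f^k\le M^{k-1}$ for $k>1$, and $\E f^k\ge M^{k-1}$ for $0<k<1$. By \eqref{eq:hyper}, the moment bounds of Lemma~\ref{lem:chain} hold for $1<\lambda<t^2$ and $\mu>1$ with
\[
u=\frac{\lambda\log M}{t^2-\lambda},\qquad v=\frac{\mu\log M}{t^2+\mu-1}.
\]
Choose
\[
\lambda=\frac{(2\alpha-1)t^2}{t^2+2\alpha-2},\qquad\mu=\frac{2\alpha(t^2-1)}{t^2-2\alpha}.
\]
Then $1-\frac1\lambda=\frac{2(\alpha-1)(t^2-1)}{(2\alpha-1)t^2}$ and $1-\frac1\mu=\frac{(2\alpha-1)t^2}{2\alpha(t^2-1)}$, whose product is $1-\frac1\alpha$. Moreover, $\frac\mu{\mu-1}\le\frac{2\alpha}{2\alpha-1}$ and $\frac\mu{\mu-1}u=v=2\alpha t^{-2}\log M$.
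\end{IEEEproof}

\subsection{Exponential Mechanism}
A Gaussian bridge also covers the order $\alpha=\infty$. The proof is in Appendix~\ref{app:exp}.

\begin{theorem}\label{thm:exp}
Suppose that every protected pair has a Gaussian $(b_0,M,\epsilon_0)$-bridge. Let $t>0$, and let $N'$ be independent noise with density proportional to $e^{-\|z\|_2/(tb_0)}$. Then $Y=X+N_{b_0}+N'$, with $N_{b_0}$ Gaussian, attains pure $\epsilon$-pufferfish privacy with
\[
\epsilon=\epsilon_0+\frac{\sqrt{8\log M}}{t}+\frac1{t^2}.
\]
\end{theorem}

\begin{remark}[Generalization]\label{rem:winf}
Suppose that a coupling of $P$ and $Q$ has $\|x-x'\|_2\le\Delta$ almost surely. Given $(x,x')$, draw the intermediate point from the normalized minimum of the Gaussian densities $n_{b_0}(\cdot-x)$ and $n_{b_0}(\cdot-x')$. This is a $(b_0,M,0)$-bridge with $1/M=2\Phi(-\Delta/(2b_0))$, and $8b_0^2\log M\to\Delta^2$ as $b_0\to0$.

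With $b=tb_0$ fixed, the budgets in Theorems~\ref{thm:gauss} and~\ref{thm:exp} tend to $\alpha\Delta^2/(2b^2)$ and $\Delta/b$. These are the $W_\infty$ guarantees of \cite{RPP,Song}. The first is exact for point masses, so the constant $4$ in Theorem~\ref{thm:gauss} cannot be reduced.
\end{remark}

\section{Converse and Sharp Noise Laws}\label{sec:converse}

\subsection{From Privacy to a Bridge}

\begin{theorem}\label{thm:converse}
Let $\epsilon_0\ge0$ and $0<\delta_0<\delta<1$. Suppose that Laplace or Gaussian noise of scale $b_0$ attains $(\epsilon_0,\delta_0)$-pufferfish privacy. Then every protected pair has $\delta$-trimmings that are joined by a $(b_0,M,\epsilon_0)$-bridge for the same noise family, where
\[
M=\frac{2e^{\epsilon_0}\delta}{\delta-\delta_0}.
\]
\end{theorem}

The proof regards the overlap of the two outputs as a weighted bipartite graph on the data values. It then deletes vertices of small degree, as in the standard construction of a subgraph of large minimum degree.

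\begin{IEEEproof}
Write $n=n_{b_0}$, $p=P*n$ and $q=Q*n$. Put
\[
r=\min\{p,q\},\quad r_0=\min\{p,e^{\epsilon_0}q\},\quad r_1=\min\{q,e^{\epsilon_0}p\}.
\]
For $k=0,1$, we have $r\le r_k\le e^{\epsilon_0}r$ and, by hypothesis, $\int r_k\ge1-\delta_0$. For Borel sets $A$ and $B$, let $p_A=(\mathbf 1_AP)*n$ and $q_B=(\mathbf 1_BQ)*n$, and define
\[
\Gamma(A,B)=\int r\,\frac{p_Aq_B}{pq},\qquad\Gamma_k(A,B)=\int r_k\,\frac{p_Aq_B}{pq}.
\]
Define the degrees
\begin{align*}
\deg_B(x)&=\E\Big[\frac{rq_B}{pq}(x+N_{b_0})\Big],\\
\deg'_A(x')&=\E\Big[\frac{rp_A}{pq}(x'+N_{b_0})\Big].
\end{align*}
Then $\Gamma(A,B)=\int_A\deg_B\dif P=\int_B\deg'_A\dif Q$.

\emph{Step 1: pruning.} Start from $A_0=B_0=\Real^d$, and set
\begin{align*}
A_{j+1}&=\{x\in A_j:\deg_{B_j}(x)\ge1/M\},\\
B_{j+1}&=\{x'\in B_j:\deg'_{A_{j+1}}(x')\ge1/M\}.
\end{align*}
Let $A=\bigcap_jA_j$ and $B=\bigcap_jB_j$. By dominated convergence, $\deg_B\ge1/M$ on $A$ and $\deg'_A\ge1/M$ on $B$. Each deletion lowers $\Gamma$ by at most $1/M$ times the deleted probability. Summing over all deletions,
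\[
\int r\Big(1-\frac{p_Aq_B}{pq}\Big)\le\frac{P(A^c)+Q(B^c)}{M}.
\]
Put $\ell=1-\min_k\Gamma_k(A,B)$. Since $\Gamma_0(A,B)\le P(A)$ and $\Gamma_1(A,B)\le Q(B)$, both $P(A^c)$ and $Q(B^c)$ are at most $\ell$. Using $r_k\le e^{\epsilon_0}r$, we obtain
\[
\ell\le\delta_0+\frac{2e^{\epsilon_0}\ell}{M}=\delta_0+\Big(1-\frac{\delta_0}{\delta}\Big)\ell .
\]
Hence $\ell\le\delta$.

\emph{Step 2: the bridge.} Say $\Gamma_0(A,B)\ge\Gamma_1(A,B)$, the other case being symmetric. Since $\Gamma\le\Gamma_1$, we may replace $r_0$ by a convex combination of $r_0$ and $r$ so that $\Gamma_0(A,B)=\Gamma_1(A,B)=1-\ell$. We still have $r\le r_0\le\min\{p,e^{\epsilon_0}r\}$. Put
\[
g=\frac{r_0q_B}{pq}\in(0,1],\qquad m(x)=\E g(x+N_{b_0}).
\]
On $A$ we have $1/M\le m\le1$, and $\int_Am\dif P=1-\ell$. Thus $\dif P'=\mathbf 1_Am\dif P/(1-\ell)$ is a $\delta$-trimming of $P$. For $x\in A$, the function $f_x=g(x+\cdot)/m(x)$ has mean one and values in $(0,M]$. Define $Q'$ and $f'_{x'}$ in the same way from $r_1p_A/(pq)$. The resulting densities are
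\[
\hat p=\frac{r_0\,p_Aq_B}{(1-\ell)pq},\qquad\hat q=\frac{r_1\,p_Aq_B}{(1-\ell)pq},
\]
and their ratio $r_0/r_1$ lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$.

It remains to check the Lipschitz condition for Laplace noise. The logarithms of $p$, $q$, $p_A$ and $q_B$ are $(1/b_0)$-Lipschitz in the $\ell_1$-norm. This property is preserved by reciprocals, minima and positive linear combinations. Since $r/(pq)=\min\{1/p,1/q\}$, and similarly for the original $r_k$, it holds for both functions $r_k/(pq)$ used above. So the logarithms of all the weights are $(2/b_0)$-Lipschitz.
\end{IEEEproof}

The trimmed probability cannot be less than $\delta_0$ in general. Let $P$ be a point mass, and let $Q$ move a fraction $\delta_0$ of it to a distant point. The advantage is at most $\delta_0$ at every scale. If $\delta<\delta_0$, every $\delta$-trimming of $Q$ keeps mass at least $\delta_0-\delta$ at that point, so at any fixed scale the divergence tends to infinity with the distance.

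Symmetry removes the need to trim. Call $(P,Q)$ \emph{transitive} if some group of orthogonal maps preserves $P$, $Q$ and the noise density, and each of $P$ and $Q$ is concentrated on a single orbit. Two arbitrary tables of the same size, each with its rows in uniformly random order, form such a pair.

\begin{corollary}[Transitive Priors]\label{cor:trans}
If the pair in Theorem~\ref{thm:converse} is transitive, then $P$ and $Q$ themselves have a $(b_0,\frac1{1-\delta_0},\epsilon_0)$-bridge.
\end{corollary}
\begin{IEEEproof}
Apply Step~2 with $A=B=\Real^d$, for which $\ell\le\delta_0$. The function $m$ is invariant under the group, so it equals its mean $1-\ell$ on the orbit that carries $P$. Hence $P'=P$ and $f_x\le1/(1-\delta_0)$. The same holds for $Q$.
\end{IEEEproof}

\subsection{Calibration and the Regime $\alpha\in(0,1)$}
Let $b^*(\delta)$ be the infimum of the scales at which the adversary's advantage is at most $\delta$. Let $b_{\min}(\alpha,\epsilon,\delta)$ be the infimum of the scales that attain $\delta$-trimmed $(\alpha,\epsilon)$-RPP.

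\begin{corollary}\label{cor:calib}
For every family of protected pairs, $\alpha\ge2$, $0<\epsilon\le1$ and $0<\delta<1$,
\[
b^*\big(\delta+\sqrt{\epsilon/2}\big)\le b_{\min}(\alpha,\epsilon,\delta)\le t\,b^*(\delta/2).
\]
Here $t=\sqrt{6\alpha/\epsilon}$ for Gaussian noise, and $t$ is an absolute constant times \eqref{eq:tlap} for Laplace noise.
\end{corollary}
\begin{IEEEproof}
By Pinsker's inequality, the trimmed outputs are within total variation $\sqrt{\epsilon/2}$. Restoring the trimmed parts adds at most $\delta$, which gives the lower bound.

For the upper bound, apply Theorem~\ref{thm:converse} at any $b_0>b^*(\delta/2)$ with $\epsilon_0=0$ and $\delta_0=\delta/2$, so that $M=4$. In the Gaussian case, use Theorem~\ref{thm:gauss} and $4\log4<6$. In the Laplace case, let $t$ be $K\ge4$ times \eqref{eq:tlap}. Then $\log t\ge\frac12\log(\alpha/\epsilon)$, so $\Psi_t(\alpha)\le2\epsilon/K^2$. Theorem~\ref{thm:lap} gives the claim for large $K$.
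\end{IEEEproof}

This gives orders below one an operational meaning. For $\beta\in(0,1)$, we have $D_\beta\ge2\beta\,\TV^2$ \cite{Gilardoni}. So if the scale $b_0$ attains $(\beta,\beta\delta^2/2)$-RPP, then the scale $tb_0$ attains $\delta$-trimmed $(\alpha,\epsilon)$-RPP, with $t$ as in Corollary~\ref{cor:calib}. For transitive pairs, the same conclusion holds without trimming. In the other direction, trimmed RPP bounds the advantage by $\delta+\sqrt{\epsilon/2}$, and $D_\beta\le\frac1{1-\beta}\log\frac1{1-\TV}$ because $p^\beta q^{1-\beta}\ge\min\{p,q\}$.

\subsection{Gaussian vs Laplace}
Fix $0<\delta_0<\delta<1$ and a noise family. Let $\mathcal E(\alpha,t)$ be the supremum of
\[
\inf_{P',Q'}\max\big\{D_\alpha(P'*n_t\|Q'*n_t),\,D_\alpha(Q'*n_t\|P'*n_t)\big\}
\]
over all $d$ and all pairs $(P,Q)$ on $\Real^d$ with $\TV(P*n_1,Q*n_1)\le\delta_0$. The infimum is over $\delta$-trimmings.

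\begin{theorem}\label{thm:law}
There are $c,C>0$, depending only on $\delta_0$ and $\delta$, such that the following hold for $\alpha,t\ge2$.
\begin{enumerate}
\item For Gaussian noise, if $t^2>2\alpha$, then
\[c\,\alpha/t^2\le\mathcal E(\alpha,t)\le C\,\alpha/t^2.\]
\item For Laplace noise, if $\Psi_t(\alpha)\le c$, then
\[c\,\Psi_t(\alpha)\le\mathcal E(\alpha,t)\le C\,\Psi_t(\alpha).\]
\end{enumerate}
For each pair, one choice of trimmings attains the upper bound for all these $\alpha$ and $t$.
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:converse} with $\epsilon_0=0$ and Theorems~\ref{thm:lap} and~\ref{thm:gauss}. The lower bounds are proved in Appendix~\ref{app:lower}.

By post-processing, $\mathcal E$ is nonincreasing in $t$. So for $\epsilon$ below a constant depending on $\delta_0$ and $\delta$, the factor needed to reach $\mathcal E\le\epsilon$ is of order $\sqrt{\alpha/\epsilon}$ for Gaussian noise and of order \eqref{eq:tlap} for Laplace noise. Each factor is measured from the starting scale of its own noise family. The theorem does not say that Gaussian noise needs less power on every instance.

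\subsection{Comparison with the $\alpha$-Wasserstein Mechanism}

\begin{proposition}\label{prop:gap}
For every even $d$, there is a pair $(P,Q)$ on $\{-1,1\}^d$ such that, for all $\alpha>1$ and $0<\epsilon\le1$:
\begin{enumerate}
\item Theorem~\ref{thm:gauss} gives exact $(\alpha,\epsilon)$-RPP with $b^2=1200\,\alpha/\epsilon$;
\item condition \eqref{eq:alphaW} requires $b^2\ge\alpha d/(5\epsilon)$, even after any trimming.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By the Gilbert--Varshamov bound, there is a binary linear code $\mathcal C$ of dimension $d/2$ whose dual has minimum distance greater than $d/10$. By counting, some word $w$ is at distance greater than $d/10$ from $\mathcal C$. Let $P$ and $Q$ be uniform on $\mathcal C$ and $\mathcal C+w$, written with signs. Any two points of the respective supports satisfy $\|x-x'\|_2^2>2d/5$, which gives the second claim.

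At scale $b_0=20$, the two inputs $\pm1$ of one coordinate give outputs at total variation $\kappa\le1/20$. So $Y$ can be simulated from a channel that reveals each coordinate independently with probability $\kappa$ and erases it otherwise. Any set of at most $d/10$ coordinates is uniform under both $P$ and $Q$. By Markov's inequality, the advantage is at most $10\kappa\le\frac12$. The sign changes indexed by $\mathcal C$ make the pair transitive, so Corollary~\ref{cor:trans} gives a $(20,2,0)$-bridge. Take $t^2=3\alpha/\epsilon$ in Theorem~\ref{thm:gauss}.
\end{IEEEproof}

On the same pair, Theorem~\ref{thm:exp} gives pure $\epsilon$-pufferfish privacy with $tb_0=60/\epsilon$, whereas $W_\infty$ calibration needs a scale of order $\sqrt d/\epsilon$. For $d\ge10$, the two distributions have equal one-dimensional marginals and disjoint supports. Calibrating each coordinate separately is thus not valid when the coordinates are dependent.

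\section{Conclusion}\label{sec:conclusion}
Bridges are sufficient for exact RPP at a larger noise scale, and after trimming they are necessary for even a weak guarantee. For Laplace and Gaussian noise, this ties the orders below one, approximate pufferfish privacy and trimmed RPP together in every dimension. It also separates the two noises: the Gaussian mechanism keeps the scaling of differential privacy, while the corner of the Laplace density forces a second term. Two questions remain open.

\subsubsection{Constants} The Gaussian constants are explicit. The Laplace constants given by our proof are far too large for practical calibration, and we have not tried to optimize them.

\subsubsection{Other Noise} The pruning argument applies to any positive noise density. It would be of interest to know how the smoothness and the tails of a general density determine the analogue of $\Psi_t$.

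\appendices

\section{Proof of Lemma~\ref{lem:rhc}}\label{app:rhc}
Put $\gamma=1/t$. The hypothesis on $\lambda$ forces $\gamma\le1/100$.

\emph{Step 1: decomposition for $d=1$.} Let $U$ be Laplace with scale one, and let $V=U+\xi$. By Bayes' rule,
\[
Tf(y)=a(y)f(y)+(1-\gamma^2)\E\big[f(U)e^{\gamma(|y|-|y-U|)}\big],
\]
where $a(y)=\gamma e^{-(1-\gamma)|y|}$. Normalize $\|f\|_{1/2}=1$, and write $f=(1+h)^2$ with $h>-1$ and $\E h(U)=0$. We must show $\E(Tf)^{-\lambda}\le1$. Put
\[
w=(1-\gamma^2)\E\big[h(U)^2e^{-\gamma|U|}\big].
\]
Since $|y|-|y-U|\ge-|U|$, we have $T(h^2)\ge w$, and so
\begin{equation}\label{eq:Tf}
Tf\ge1+w+2Th.
\end{equation}
Because $\E h(U)=0$, we can write $Th=ah+H$ with
\[
H(y)=(1-\gamma^2)\E\big[h(U)\big(e^{\gamma(|y|-|y-U|)}-1\big)\big].
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H}
H^2\le w\gamma^2\,\E\big[U^2e^{3\gamma|U|}\big]=\frac{2\gamma^2w}{(1-3\gamma)^3}\le4\gamma^2w.
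\end{equation}
As $V$ has density $\frac\gamma2e^{-\gamma|y|}$, we also have
\begin{equation}\label{eq:ah2}
\E\big[(ah)(V)^2\big]=\gamma^3\,\E\big[h(U)^2e^{-(1-\gamma)|U|}\big]\le2\gamma^3w.
\end{equation}

\emph{Step 2: the depth of a dip.} Suppose $h(y)=-\eta<0$. The function $\log(1+h)$ is $(\Lambda/2)$-Lipschitz. So for $|u-y|\le\min\{1,\eta/\Lambda\}$, we have $1+h(u)\le(1-\eta)e^{\eta/2}\le1-\eta/2$. Integrating over this interval, and using $(1-\gamma^2)e^{-1-\gamma}\ge\frac13$, gives
\[
w\ge\frac{\eta^2}{12}\min\{1,\eta/\Lambda\}\,e^{-(1+\gamma)|y|}.
\]
We solve for $\eta$ in the two cases and use $(1+\gamma)/2\le1-\gamma$. This yields, for all $y$,
\begin{equation}\label{eq:dip}
a(y)h(y)\ge-4\gamma\sqrt w-3\gamma(\Lambda w)^{1/3}.
\end{equation}
Define
\begin{align*}
\omega(w)&=12\gamma\sqrt w+6\gamma(\Lambda w)^{1/3},\\
\tau&=\max\{576\gamma^2,\ 42\gamma^{3/2}\Lambda^{1/2}\}<0.06 .
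\end{align*}
By \eqref{eq:H} and \eqref{eq:dip}, each of $2H$, $2ah$ and $2Th$ is at least $-\omega(w)$. If $w\ge\tau$, each term of $\omega(w)$ is at most $w/2$. Then $Tf\ge1$ by \eqref{eq:Tf}, and we are done.

\emph{Step 3: the case $w<\tau$.} Now $\omega(w)\le\omega(\tau)\le\tau$. Put $\nu=\lambda w$, and write $1+w+2Th=(1+w)(1+\frac{2Th}{1+w})$. We have $\E Th=0$ and $(1+w)^\lambda\ge e^{\nu/2}$. Since $R_\lambda$ is convex and has its minimum at zero, \eqref{eq:Tf} gives
\begin{align}
\E(Tf)^{-\lambda}&\le e^{-\nu/2}\big(1+\E R_\lambda(2Th)\big)\nonumber\\
&\le e^{-\nu/2}\big(1+\tfrac12\E R_\lambda(4H)+\tfrac12\E R_\lambda(4ah)\big).\label{eq:three}
\end{align}
Both $4H$ and $4ah$ are at least $-2\tau\ge-\frac12$, so \eqref{eq:R} applies. By \eqref{eq:H} and $\lambda\gamma^2\le c_0$,
\[
\tfrac12\E R_\lambda(4H)\le32c_0\nu\,e^{0.48\sqrt\nu}\le\tfrac\nu4e^{\nu/4},
\]
where we used $0.48\sqrt\nu\le(\nu+1)/4$. The hypothesis on $\lambda$ gives $12\lambda\tau\le12\cdot576\,c_0\log t\le\log t$. So by \eqref{eq:ah2},
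\[
\tfrac12\E R_\lambda(4ah)\le16\lambda\gamma^3\nu\,e^{12\lambda\tau}\le16c_0\nu\le\tfrac\nu4 .
\]
Finally, $1+\frac\nu2e^{\nu/4}\le e^{\nu/2}$, because $2\sinh(\nu/4)\ge\nu/2$. Thus \eqref{eq:three} is at most one.

\emph{Step 4: induction on $d$.} Write $T=T_1T'$, where $T_1$ acts on the first coordinate and $T'$ on the others. For fixed $y'$, the function $u_1\mapsto T'f(u_1,y')$ is an average of functions with $\Lambda$-Lipschitz logarithm, so it has the same property. Let $F(u')=\|f(\cdot,u')\|_{1/2}$. The case $d=1$ and the reverse Minkowski inequality give
\[
\|Tf(\cdot,y')\|_{-\lambda}\ge\|T'f(\cdot,y')\|_{1/2}\ge T'F(y'),
\]
with norms taken in the first coordinate. The function $F$ is bounded, and $\log F$ is $\Lambda$-Lipschitz. By induction, $\|Tf\|_{-\lambda}\ge\|T'F\|_{-\lambda}\ge\|F\|_{1/2}=\|f\|_{1/2}$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
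Fix an output $y$, and let $e^{\phi(z)}$ be the density of $z+N'$ at $y$. Then $\phi$ is $1/(tb_0)$-Lipschitz in the $\ell_2$-norm. Fix $x$ and a weight $f$, and put $Z=\phi(x+N_{b_0})-\E\phi(x+N_{b_0})$ and $L=\log M$. Gaussian concentration \cite[Theorem~5.5]{BLM} states that $\E e^{\theta Z}\le e^{\theta^2/(2t^2)}$ for all real $\theta$. Hence
\[
\E[fe^{\theta Z}]\le e^{L+\theta^2/(2t^2)}.
\]
We apply Jensen's inequality under the probability density $fn_{b_0}$. With $\theta=1+t\sqrt{2L}$, it gives
\[
\log\E[fe^Z]\le\frac L\theta+\frac\theta{2t^2}\le\kappa:=\frac{\sqrt{2L}}t+\frac1{2t^2}.
\]
It also gives
\[
\log\E[fe^Z]\ge\E[fZ]\ge-\inf_{\theta>0}\Big(\frac L\theta+\frac\theta{2t^2}\Big)=-\frac{\sqrt{2L}}t .
\]
Since $0\le\log\E e^Z\le1/(2t^2)$, the ratio $\E[fe^Z]/\E e^Z$ lies in $[e^{-\kappa},e^\kappa]$. Integrating over $x$, the density of $Y$ at $y$ under $P$ is within a factor $e^\kappa$ of $\int e^\phi\hat p$. The same holds for $Q$ and $\hat q$. The two integrals are within a factor $e^{\epsilon_0}$ of each other, so the privacy loss is at most $\epsilon_0+2\kappa$. \hfill\IEEEQED

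\section{Lower Bounds in Theorem~\ref{thm:law}}\label{app:lower}

\emph{The term $\alpha/t^2$.} Let $P$ and $Q$ be point masses at $0$ and $\delta_0d^{-1/2}(1,\dots,1)$. Trimming does not change them. For both noises, the Kullback--Leibler divergence at scale one is at most $\delta_0^2/2$, so the advantage is at most $\delta_0$.

For Gaussian noise, the divergence of order $\alpha$ at scale $t$ is $\alpha\delta_0^2/(2t^2)$. For Laplace noise, by \cite[Proposition~6]{Mironov}, it is
\[
\frac d{\alpha-1}\log\frac{\alpha e^{(\alpha-1)u}+(\alpha-1)e^{-\alpha u}}{2\alpha-1},\qquad u=\frac{\delta_0}{t\sqrt d},
\]
which tends to $\alpha\delta_0^2/(2t^2)$ as $d\to\infty$. This settles the Gaussian case. It also settles the Laplace case when $\alpha\le t\log^2t$, since then $\Psi_t(\alpha)\le2\alpha/t^2$.

\emph{The second Laplace term.} Let $\alpha>t\log^2t$, so that the second term of $\Psi_t(\alpha)$ is the larger. Put
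\[
u=\frac{12\log t}{\alpha-1},\qquad\eta=tu\le\frac{24}{\log t}.
\]
For small enough $c$, the condition $\Psi_t(\alpha)\le c$ implies $\alpha\le t^2$, and makes $t$ so large that $\eta^3\le\delta_0^2$. Let $d=\lfloor\delta_0^2/\eta^3\rfloor\ge\delta_0^2/(2\eta^3)$. Let $P$ be the point mass at $0$, and let $Q$ be uniform on $\{-\eta,\eta\}^d$.

At scale one, the likelihood ratio of $Q$ to $P$ in one coordinate is
\[
L_\eta(y)=\begin{cases}e^{|y|-\eta}\cosh y,&|y|<\eta,\\ \cosh\eta,&|y|\ge\eta.\end{cases}
\]
Thus $|L_\eta-1|\le\eta$ on an interval of probability at most $\eta$, and $|L_\eta-1|\le\eta^2$ elsewhere. The $\chi^2$-divergence per coordinate is at most $2\eta^3$, and so is the Kullback--Leibler divergence. By additivity and Pinsker's inequality, the advantage is at most $\sqrt{d\eta^3}\le\delta_0$.

Trimming cannot lower $D_\alpha(P*n_t\|Q*n_t)$. Indeed, $P'=P$, and the functional $Q'\mapsto\int n_t^\alpha(Q'*n_t)^{1-\alpha}$ is convex and invariant under sign changes. Averaging any trimming $Q'$ over all sign changes gives $Q$.

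After rescaling, the likelihood ratio at scale $t$ is $L_u$. For $|y|\le u/4$, we have $L_u(y)\le e^{-u/2}$. This interval has probability at least $u/8\ge t^{-2}$. Hence, for $U$ Laplace with scale one,
\[
\E L_u(U)^{1-\alpha}\ge t^{-2}e^{(\alpha-1)u/2}=t^4 .
\]
Each coordinate therefore contributes at least $4\log t/(\alpha-1)=u/3$ to the divergence, and
\[
\mathcal E(\alpha,t)\ge\frac{du}3\ge\frac{\delta_0^2}{6t^3u^2}=\frac{\delta_0^2(\alpha-1)^2}{864\,t^3\log^2t}.
\]
Since $\alpha-1\ge\alpha/2$, this completes the proof. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006, pp.~265--284.
\bibitem{Mironov} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017, pp.~263--275.
\bibitem{KM} D.~Kifer and A.~Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, vol.~39, no.~1, 2014.
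\bibitem{Song} S.~Song, Y.~Wang, and K.~Chaudhuri, ``Pufferfish privacy mechanisms for correlated data,'' in \emph{Proc. ACM SIGMOD}, 2017, pp.~1291--1306.
\bibitem{Ding22} N.~Ding, ``Kantorovich mechanism for pufferfish privacy,'' in \emph{Proc. AISTATS}, 2022, pp.~5084--5103.
\bibitem{RPP} C.~Pierquin, A.~Bellet, M.~Tommasi, and M.~Boussard, ``R\'enyi pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas,'' in \emph{Proc. ICML}, 2024.
\bibitem{DYZ} N.~Ding, W.~Yang, and Z.~Zhang, ``$\alpha$-Wasserstein mechanism for R\'enyi pufferfish privacy,'' arXiv:2605.05723, 2026.
\bibitem{Yang1} W.~Yang \emph{et al.}, ``Noise reduction for pufferfish privacy: A practical noise calibration method,'' arXiv:2601.06385, 2026.
\bibitem{Yang2} W.~Yang \emph{et al.}, ``R\'enyi pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model,'' arXiv:2604.23649, 2026.
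\bibitem{AC} J.~M. Altschuler and S.~Chewi, ``Shifted composition I: Harnack and reverse transport inequalities,'' arXiv:2311.14520, 2023.
\bibitem{Nelson} E.~Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol.~12, pp.~211--227, 1973.
\bibitem{Borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, pp.~225--234, 1982.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~1062--1097, 2013.
\bibitem{VW} S.~Vempala and A.~Wibisono, ``Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Trim} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an, ``Trimmed comparison of distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~103, pp.~697--704, 2008.
\bibitem{KoMc} J.~Korman and R.~J. McCann, ``Optimal transportation with capacity constraints,'' \emph{Trans. Amer. Math. Soc.}, vol.~367, pp.~1501--1521, 2015.
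\bibitem{PWB} A.~Perry, A.~S. Wein, and A.~S. Bandeira, ``Statistical limits of spiked tensor models,'' arXiv:1612.07728, 2016.
\bibitem{JG} J.~Jung and C.~Gao, ``Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures,'' arXiv:2602.03202, 2026.
\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``The composition theorem for differential privacy,'' in \emph{Proc. ICML}, 2015.
\bibitem{BS} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016, pp.~635--658.
\bibitem{Gilardoni} G.~L. Gilardoni, ``On Pinsker's and Vajda's type inequalities for Csisz\'ar's $f$-divergences,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5377--5386, 2010.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
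\end{document}
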